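# When pseudomonotone generalized mixed variational inequalities are monotone

Claude

*Autonomous unpublished manuscript*

**Abstract**

Methods for generalized mixed variational inequalities in Hilbert spaces often replace monotonicity of the mapping by pseudomonotonicity with respect to the convex term $f$. We ask for which $f$ this hypothesis is really weaker, and give three exact answers. For continuously differentiable mappings, it is weaker if and only if $f$ is Lipschitz on some nonempty relatively open part of the feasible domain. For continuous mappings on a domain whose closure has interior points, it is weaker if and only if the domain itself has interior points. For weakly continuous mappings, we treat unconstrained problems with $f(u)=\int_\Omega j(u)$ on $L^2$ or $f(u)=\int_\Omega j(\nabla u)$ on $H^1_0$, where $\Omega$ is bounded and $j$ is convex with at most quadratic growth. Here it is weaker if and only if $j$ is a quadratic form plus a Lipschitz function. The last two results extend to upper semi-continuous set-valued mappings with weakly compact convex values. The conclusion is then that the mapping contains a monotone one with the same solutions.

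**Mathematics Subject Classification:** 47H05; 47J20; 49J40; 49J45.

**Keywords:** generalized mixed variational inequality, pseudomonotonicity, monotone selection, weak continuity

## 1 Introduction

Throughout, $H$ is a real Hilbert space, $X\subset H$ is closed and convex, and $f:H\to(-\infty,+\infty]$ is convex and lower semi-continuous (l.s.c.). The feasible domain $C=X\cap\operatorname{dom}f$ is assumed to have more than one point. Given $T:C\to2^H$, the generalized mixed variational inequality asks for $x^*\in C$ and $w^*\in T(x^*)$ with
$$\langle w^*,y-x^*\rangle+f(y)-f(x^*)\ge0,\qquad\forall y\in C.\tag{1.1}$$
In mechanics, $f$ is typically an integral functional describing energy, friction or a penalty [1].

Many results on (1.1) use a version of Karamardian's pseudomonotonicity [2] that is adapted to $f$; see Definition 2.1 and, for instance, [3]. Xia and Zou [4] study a projective splitting algorithm for mappings that are pseudomonotone with respect to $f$ and upper semi-continuous for the weak topologies. Going beyond monotone mappings is one of their stated aims, and they support it with an example on the real line in which $f$ is linear. Pseudomonotonicity and weak continuity remain in use as substitutes for maximal monotonicity [5].

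This raises a question about the hypothesis itself. *For which $f$ is there a non-monotone mapping, of a prescribed regularity, that is pseudomonotone with respect to $f$?*

The closest results we know concern translations. Aussel, Corvellec and Lassonde [6] showed that $T$ is monotone if $T+w$ is quasimonotone for every vector $w$. He [7] and Hadjisavvas [8] showed that suitable smaller families of translations suffice. In our terms, these theorems assume generalized monotonicity with respect to infinitely many linear functions. First-order criteria for $f=0$ are given in [9]. Here only one function $f$ is given. We show that its oscillations can do the work of the translations, provided that they occur along sequences on which $T$ is continuous.

We obtain the following criteria.

| Mappings | Setting | Non-monotone examples exist if and only if |
|---|---|---|
| $C^1$ (Theorem 5.1) | any $X$ and $f$ | $f$ is Lipschitz on a nonempty relatively open subset of $C$ |
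| continuous (Corollary 5.1) | $\operatorname{int}\overline C\ne\emptyset$ | $\operatorname{int}C\neq\emptyset$ |
| weakly continuous (Theorem 5.4) | $X=H$, $f$ an integral functional as in Section 4 | the integrand is a quadratic form plus a Lipschitz function |

The third setting lies within the assumptions of [4], and we treat the set-valued mappings used there. For the smooth penalty $\int_0^1\max\{u,0\}^2$ on $L^2(0,1)$, for example, every unconstrained problem satisfying those assumptions reduces to a monotone one. Among the energies $\int_\Omega|\nabla u|^p$ on $H_0^1(\Omega)$, $1\le p<\infty$, only $p=1$ and $p=2$ admit weakly continuous non-monotone examples. We also show that, on a separable infinite-dimensional space, a generic convex function bounded on bounded sets admits no single-valued example of this kind.

## 2 Preliminaries

We write $B(x,r)$ for open balls and $\rightharpoonup$ for weak convergence. Recall that $f$ is bounded below on bounded sets and continuous on every segment of $C$.

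**Definition 2.1.** A mapping $T:C\to2^H$ is

(i) *monotone* if $\langle u-v,x-y\rangle\ge0$ whenever $u\in T(x)$ and $v\in T(y)$;

(ii) *pseudomonotone with respect to $f$*, or *$f$-pseudomonotone*, if, whenever $u\in T(x)$ and $v\in T(y)$,
$$\langle u,y-x\rangle\ge f(x)-f(y)\ \Longrightarrow\ \langle v,y-x\rangle\ge f(x)-f(y).$$

Monotone mappings are $f$-pseudomonotone. Our proofs of monotonicity use only that (ii) excludes
$$\langle v,y-x\rangle<f(x)-f(y)<\langle u,y-x\rangle,\qquad u\in T(x),\ v\in T(y).\tag{2.1}$$

We consider two continuity conditions. The second is that of [4], and it implies the first.

**(U)** $T$ has nonempty weakly compact convex values and is upper semi-continuous from the norm topology to the weak topology.

**(W)** $T$ has nonempty weakly compact convex values and is upper semi-continuous from the weak topology to the weak topology.

Such mappings have closed graphs and send compact sets to weakly compact sets. This gives the next lemma.

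**Lemma 2.1.** Under (U), if $x_n\to x$ in $C$ and $w_n\in T(x_n)$, then a subsequence of $\{w_n\}$ converges weakly to a point of $T(x)$. In particular, $T$ is locally bounded. Under (W), the same holds when $x_n\rightharpoonup x$.

The following is a standard property of minimal upper semi-continuous mappings; see [10, Section 7].

**Lemma 2.2.** Under (U), there is $T_1\subset T$ with nonempty values and the following property. If $U\subset C$ is relatively open, $W$ is weakly open and $T_1(U)\cap W\neq\emptyset$, then $T_1(V)\subset W$ for some nonempty relatively open $V\subset U$.

*Proof.* By Zorn's lemma, take $T_1\subset T$ minimal among norm-to-weak upper semi-continuous mappings with nonempty weakly compact values. Some $x\in U$ satisfies $T_1(x)\subset W$, since otherwise deleting $U\times W$ from the graph would contradict minimality. Now use upper semi-continuity at $x$. ∎

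A *monotone selection* of $T$ is a monotone map $t:C\to H$ with $t(x)\in T(x)$ for all $x$. Its existence reduces (1.1) to a monotone problem.

**Proposition 2.1.** Let $T$ be $f$-pseudomonotone, satisfy (U), and have a monotone selection $t$. Then there is a monotone $T_0\subset T$, with nonempty weakly compact convex values, for which (1.1) has the same solutions $x^*$.

*Proof.* Let $T_0(x)$ be the closed convex hull of all weak limits of $t(x_n)$ with $x_n\to x$ in $C$. This mapping is monotone, and $T_0\subset T$ by Lemma 2.1.

Let $x^*$ solve (1.1) for $T$, let $y\in C$, and put $y_s=x^*+s(y-x^*)$. Pseudomonotonicity and convexity give
$$\langle t(y_s),y-x^*\rangle+f(y)-f(x^*)\ge0,\qquad 0<s\le1.$$
Letting $s\to0$, we get $\max_{w\in T_0(x^*)}\langle w,y-x^*\rangle+f(y)-f(x^*)\ge0$. By the minimax theorem [11], one $w\in T_0(x^*)$ serves for all $y$. The reverse inclusion of solution sets is clear. ∎

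**Example 2.1.** For set-valued mappings, passing to a selection cannot be avoided. Suppose that $f\ge f(0)=0$ and that $0,e\in C$ with $e\neq0$. Put $T(0)=[e,2e]$ and $T(x)=\{e\}$ elsewhere. Then $T$ satisfies (W) and is not monotone. It is $f$-pseudomonotone because, for $\lambda\in[1,2]$,
$$[\langle\lambda e,y\rangle+f(y)]+\lambda[-\langle e,y\rangle-f(y)]\le0.$$

## 3 Construction of non-monotone mappings

For single-valued $T$, set $F(x,y)=\langle T(x),y-x\rangle+f(y)-f(x)$. Then $T$ is $f$-pseudomonotone exactly when no pair satisfies
$$F(x,y)\ge0\quad\text{and}\quad F(y,x)>0.\tag{3.1}$$
Since $F(x,y)+F(y,x)=-\langle T(x)-T(y),x-y\rangle$, a pair on which $T$ is monotone cannot satisfy (3.1).

The first lemma adapts the familiar fact that multiplying a monotone mapping by a positive function gives a pseudomonotone mapping.

**Lemma 3.1.** Let $Q$ be bounded and self-adjoint, $q(x)=\frac12\langle Qx,x\rangle$ and $l=f-q$. Let $z\in H$, let $\phi:H\to[1,3]$ be Lipschitz, and let $L\ge0$ and $M>\|Q\|+L\operatorname{Lip}\phi$. Define
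$$T(x)=M\phi(x)(x-z)-Qx.$$
Then (1.1) has a solution, and (3.1) fails whenever $|l(x)-l(y)|\le L\|x-y\|$.

*Proof.* We have $F(x,y)=M\phi(x)\langle x-z,y-x\rangle+q(y-x)+l(y)-l(x)$. Hence
$$\frac{F(x,y)}{\phi(x)}+\frac{F(y,x)}{\phi(y)}=-M\|x-y\|^2+q(y-x)\Big(\frac1{\phi(x)}+\frac1{\phi(y)}\Big)+\big(l(y)-l(x)\big)\Big(\frac1{\phi(x)}-\frac1{\phi(y)}\Big).$$
For the pairs in question, this is at most $(-M+\|Q\|+L\operatorname{Lip}\phi)\|x-y\|^2\le0$.

For $\theta\in[1,3]$, the strongly convex function $\frac{\theta M}2\|\cdot-z\|^2-q+f$ has a unique minimizer $x_\theta$ on $X$, which depends continuously on $\theta$. Some $\theta$ satisfies $\theta=\phi(x_\theta)$. The optimality condition for this $x_\theta$ is (1.1). ∎

**Theorem 3.1.** Suppose that $f$ is Lipschitz on $C\cap B(p,r)$ for some $p\in C$ and $r>0$. Then some $C^\infty$ mapping $T:H\to H$ is $f$-pseudomonotone but not monotone on $C$, and (1.1) is solvable for it.

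*Proof.* Choose $p'\in C$ with $0<\rho:=\|p'-p\|\le r/5$, and put $z=2p-p'$. Take a smooth Lipschitz $\phi:H\to[1,3]$ with $\phi(p)=3$ and $\phi=1$ outside $B(p,\rho)$. Apply Lemma 3.1 with $Q=0$ and $L$ the given Lipschitz constant.

The lemma excludes (3.1) when both points lie in $B(p,r)$. If neither lies in $B(p,\rho)$, then $T$ is monotone on the pair. Finally, if $x\in B(p,\rho)$ and $y\notin B(p,r)$, then
$$\langle T(x)-T(y),x-y\rangle\ge M\|x-y\|\big(\|x-y\|-4\rho\big)\ge0.$$
So $T$ is $f$-pseudomonotone. However, $\langle T(p')-T(p),p'-p\rangle=-M\rho^2<0$. ∎

**Theorem 3.2.** Let $X=H$, and let $f$ be a continuous quadratic form plus a Lipschitz function. Then some $C^\infty$ mapping satisfying (W) is $f$-pseudomonotone but not monotone, and (1.1) is solvable for it.

*Proof.* Apply Lemma 3.1 with $z=0$ and $\phi(x)=2+\cos\langle e,x\rangle$, where $\|e\|=1$. Each function $\langle T(\cdot),h\rangle$ is weakly continuous, and
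$$\langle T(3\pi e)-T(2\pi e),e\rangle=-3\pi M-\pi\langle Qe,e\rangle<0.\qquad∎$$

The third construction shows that continuity along segments never forces monotonicity.

**Theorem 3.3.** For all $X$ and $f$, there is a non-monotone $f$-pseudomonotone $T:C\to H$ that is continuous on segments. If $f|_C$ is continuous on a nonempty relatively open set, then $T$ can be chosen continuous.

*Proof.* Fix $p\in C$ and $r>0$, chosen in the second case so that $f|_C$ is continuous on $C\cap B(p,3r)$. Let $\chi:H\to[0,1]$ be Lipschitz, equal to $1$ on $B(p,r)$ and to $0$ outside $B(p,2r)$.

The function $\tau=f+\frac12\|\cdot\|^2$ is strictly convex, so $\tau(a)\ne\tau(b)$ for some $a,b\in C\cap B(p,r)$. With $e=(b-a)/\|b-a\|$ and $\varepsilon>0$ such that $\varepsilon\operatorname{Lip}\chi\le\frac12$, define
$$T(x)=x+P(x),\qquad P(x)=\varepsilon\chi(x)\sin\Big(\frac{\tau(x)}{2\varepsilon^2}\Big)e.$$
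This mapping has the required continuity, and
$$F(x,y)=\tau(y)-\tau(x)-\tfrac12\|y-x\|^2+\langle P(x),y-x\rangle.$$
If (3.1) held, then $|\tau(y)-\tau(x)|\le\varepsilon\|y-x\|$, and hence $\|P(y)-P(x)\|\le\|y-x\|$. So $T$ would be monotone on this pair, a contradiction.

If $T$ were monotone, the total variation of $\langle P,e\rangle$ along $[a,b]$ would be at most $2\|b-a\|+2\varepsilon$. But as $\varepsilon\to0$, this function makes at least a constant times $\varepsilon^{-2}$ oscillations of amplitude $\varepsilon$. Thus $T$ is not monotone for small $\varepsilon$. ∎

## 4 Preliminary results for integral functionals

In this section we make the following assumptions.

$(B_1)$ $\Omega\subset\mathbb R^N$ is nonempty, bounded and open. Either $H=L^2(\Omega;\mathbb R^m)$, or $m=N$ and $H=\{\nabla\varphi:\varphi\in H^1_0(\Omega)\}$ with the $L^2$ norm. The latter space is isometric to $H_0^1(\Omega)$.

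$(B_2)$ $X=H$ and $f(x)=\int_\Omega j(x(\omega))\,d\omega$, where $j:\mathbb R^m\to\mathbb R$ is convex and $|j(s)|\le c(1+|s|^2)$.

Write $\Delta_aj(s)=j(s+a)-j(s)$, and define $\Delta_hf$ in the same way. Convexity and the growth bound give
$$|\Delta_aj(s)|\le c'(1+|s|+|a|)|a|.\tag{4.1}$$
In particular, $f$ is Lipschitz on bounded sets.

Let $\mathcal P$ denote the finitely supported probability measures on $\mathbb R^m$ with mean zero. We use rapid oscillations, as in the classical proof that weakly continuous superposition operators are affine.

**Lemma 4.1.** [12, 13] For every ball $B\subset\Omega$ and every $\nu\in\mathcal P$, there is a sequence $u_n\in H$, bounded in $L^\infty$ and vanishing outside $B$, that generates the Young measure $\nu$ on $B$. In particular, $u_n\rightharpoonup0$, $\|u_n\|^2\to|B|\int|\xi|^2d\nu$, and
$$\int_Bj(x+u_n)\,d\omega\to\int_B\int j(x(\omega)+\xi)\,d\nu(\xi)\,d\omega,\qquad\forall x\in H.$$

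For gradients, this is the scalar case of the Kinderlehrer–Pedregal theorem, in which quasiconvexity is convexity, followed by the usual cut-off at $\partial B$.

**Lemma 4.2.** Suppose that $j$ is not a quadratic form plus a Lipschitz function. Then there is $\ell\in\mathbb R^m\setminus\{0\}$ such that, for all $s,a\in\mathbb R^m$,
$$\sup_{\nu\in\mathcal P}\int\Delta_aj(s+\xi)\,d\nu=+\infty\ \text{ if }\ell\cdot a>0,\qquad\inf_{\nu\in\mathcal P}\int\Delta_aj(s+\xi)\,d\nu=-\infty\ \text{ if }\ell\cdot a<0.$$

*Proof.* Let $K$ be the set of $a$ for which $\Delta_aj$ has an affine majorant. It is a convex cone, since
$$\Delta_{a+b}j=\Delta_aj(\cdot+b)+\Delta_bj,\qquad\Delta_{ta}j\le t\Delta_aj\quad(0\le t\le1).$$

Suppose that $K=\mathbb R^m$. Almost everywhere, $-\Delta_{-e_i}j\le\partial_ij\le\Delta_{e_i}j$. Thus $\partial_ij$ lies between two affine functions, which must be parallel. Hence $\nabla j(s)-As$ is essentially bounded for some matrix $A$. The gradients of $R^{-2}j(Rs)$ converge to $As$ in $L^\infty$ as $R\to\infty$, so $A$ is symmetric. Then $j(s)-\frac12As\cdot s$ is Lipschitz, contrary to the assumption.

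Consequently $K\subset\{a:\ell\cdot a\le0\}$ for some $\ell\neq0$. Let $\ell\cdot a>0$. As a function of $s$, the supremum in the statement is a concave majorant of $\Delta_aj$. If it were finite at one point, it would be finite everywhere and would have an affine majorant. This is impossible because $a\notin K$. The second assertion follows from $\Delta_aj(s)=-\Delta_{-a}j(s+a)$. ∎

The next definition applies to any continuous convex $f:H\to\mathbb R$.

**Definition 4.1.** A pair $(x,y)$ is *free* if, for every $c\in\mathbb R$, some sequence $u_n\rightharpoonup0$ satisfies $f(x+u_n)-f(y+u_n)=c$ for all $n$.

It suffices to find, for each $k$, one weakly null sequence along which this difference eventually exceeds $k$ and another along which it is eventually below $-k$. The intermediate value theorem then applies on the segments joining corresponding terms.

**Theorem 4.1.** Let $j$ and $\ell$ be as in Lemma 4.2. Let $G$ be the set of $h\in H$ such that $\{\ell\cdot h>0\}$ and $\{\ell\cdot h<0\}$ both have positive measure. Then $G$ is open and dense, and $(x,x+h)$ is free for all $x\in H$ and $h\in G$.

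*Proof.* The complement of $G$ is the union of the closed cone $\{h:\ell\cdot h\ge0\text{ a.e.}\}$ and its negative. In $L^2$, this cone has empty interior. In the gradient case $\int_\Omega h=0$, so the cone is the proper subspace $\{h:\ell\cdot h=0\text{ a.e.}\}$. Hence $G$ is open and dense.

Fix $x\in H$, $h\in G$ and $k>0$, and put $E=\{\ell\cdot h>0\}$. Let $\omega_0\in E$ be a Lebesgue point of $x$ and $h$ in the $L^2$ sense. By Lemma 4.2, there is $\nu\in\mathcal P$ such that
$$\Phi_\nu(s,a):=\int\Delta_aj(s+\xi)\,d\nu-\Delta_aj(s)$$
exceeds $k$ at $(x(\omega_0),h(\omega_0))$. The function $\Phi_\nu$ is continuous with at most quadratic growth. Therefore the mean of $\Phi_\nu(x,h)$ exceeds $k$ on all sufficiently small balls centered at $\omega_0$.

By Vitali's covering theorem, finitely many disjoint balls of this kind, each with its own $\nu$, have total measure at least $|E|/2$. Adding the corresponding sequences of Lemma 4.1 gives $u_n\rightharpoonup0$ with
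$$\lim_n\Delta_hf(x+u_n)\ge\Delta_hf(x)+k|E|/2.$$
The same argument for $x+h$ and $-h$ gives arbitrarily negative limits. ∎

Set-valued mappings require a second estimate, for oscillations of small norm.

**Theorem 4.2.** Let $j$ be as in Lemma 4.2. For all $x\in H$, $r>0$ and $0\le\rho\in L^2(\Omega)$, there are $h\in H$ and $u_n\rightharpoonup0$ such that $\|u_n\|<r$ and
$$\lim_n\Delta_hf(x+u_n)<-\int_\Omega\rho|h|.$$

*Proof.* Fix $a$ with $\ell\cdot a<0$, and let $\omega_0$ be a Lebesgue point of $x$ and $\rho$ in the $L^2$ sense. Put $B_\varepsilon=B(\omega_0,\varepsilon)$. For small $\varepsilon$, choose $h_\varepsilon\in H$ equal to $a$ on $B_\varepsilon$, vanishing outside $B_{2\varepsilon}$, and bounded in $L^\infty$ uniformly in $\varepsilon$. In the gradient case, take the gradient of $a\cdot(\omega-\omega_0)$ multiplied by a rescaled cut-off function.

By (4.1), there is $c_1$ such that, for all small $\varepsilon$,
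$$\int_{B_{2\varepsilon}}\big(|j(x+h_\varepsilon)-j(x)|+\rho|h_\varepsilon|\big)\le c_1|B_\varepsilon|.$$
Choose $\nu\in\mathcal P$ with $\int\Delta_aj(x(\omega_0)+\xi)\,d\nu<-c_1-1$, and let $u_n$ generate $\nu$ on $B_\varepsilon$. Then
$$\lim_n\Delta_{h_\varepsilon}f(x+u_n)+\int_\Omega\rho|h_\varepsilon|\le\int_{B_\varepsilon}\int\Delta_aj(x+\xi)\,d\nu\,d\omega+c_1|B_\varepsilon|.$$
For small $\varepsilon$, the right side is negative and $\lim_n\|u_n\|<r$. It remains to discard finitely many terms. ∎

## 5 Monotonicity analysis

We begin with mappings that are continuously Fréchet differentiable on an open set containing $C$.

**Theorem 5.1.** Every $f$-pseudomonotone $C^1$ mapping is monotone on $C$ if and only if $f$ is Lipschitz on no nonempty relatively open subset of $C$.

*Proof.* Theorem 3.1 gives one implication. For the other, let $T$ be such a mapping, with $\langle T(y)-T(x),y-x\rangle<0$ for some $x,y\in C$. Then $\langle T'(p)(y-x),y-x\rangle<0$ at some $p$ in the open segment $(x,y)$.

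Choose a ball $B$ centered at $p$ on which $\|T\|\le M$, and an open convex cone $K$ containing $y-x$, such that $\langle T'(z)k,k\rangle<0$ for $z\in B$ and $k\in K$. On the convex set
$$Z=\{(a,b)\in(C\cap B)^2:b-a\in K\}$$
we have $\langle T(b),b-a\rangle<\langle T(a),b-a\rangle$. Since (2.1) is excluded, the function
$$\Gamma(a,b)=\tfrac12\langle T(a)+T(b),b-a\rangle+f(b)-f(a)$$
has no zero on $Z$. It is continuous on segments, so its sign is constant. As $\Gamma$ is antisymmetric, we may exchange $x,y$ and replace $K$ by $-K$ to make the sign positive. Thus
$$f(a)\le f(b)+M\|b-a\|,\qquad(a,b)\in Z.\tag{5.1}$$

Choose $\eta>0$ with $B(y-p,2\eta)\subset K$. For distinct $a,a'\in C$ sufficiently close to $p$, put $t=\|a-a'\|/\eta\le1$ and $b=a'+t(y-a')$. Then $b\in C\cap B$ and $(b-a)/t\in B(y-p,2\eta)$, so $(a,b)\in Z$. By (5.1) and convexity,
$$f(a)-f(a')\le\frac{f(y)-\inf_Bf+M(\|y-p\|+2\eta)}{\eta}\,\|a-a'\|.$$
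Hence $f|_C$ is Lipschitz near $p$. ∎

Without differentiability, a failure of monotonicity still forces some regularity on $f$.

**Theorem 5.2.** Let $T:C\to H$ be norm-to-weak continuous and $f$-pseudomonotone. If $\langle T(y)-T(x),y-x\rangle<0$, then $f|_C$ is continuous at some point of the open segment $(x,y)$.

*Proof.* Put $x_s=x+s(y-x)$, $\theta(s)=\langle T(x_s),y-x\rangle$ and $g(s)=f(x_s)$. Suppose that $f|_C$ is discontinuous at every $x_s$ with $0<s<1$. Since $f$ is l.s.c. and continuous on segments, there is $\delta_s>0$ such that $f|_C$ takes every value in $[g(s),g(s)+\delta_s]$ arbitrarily near $x_s$.

Because (2.1) is excluded at those nearby points, the intervals
$$I=\big((t-s)\theta(t),\,(t-s)\theta(s)\big),\qquad J=[g(s)-g(t)-\delta_t,\ g(s)-g(t)+\delta_s]$$
are disjoint for $0<s<t<1$. Fix $c\in(\theta(1),\theta(0))$, and let $\alpha\le\beta$ be the first and last points where $\theta=c$.

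Take $s=\beta$ and let $t\downarrow\beta$. The interval $I$ is nonempty and its endpoints tend to $0$, while $\max J\to\delta_\beta>0$. So $I$ eventually lies to the left of $J$, which gives $(g(t)-g(\beta))/(t-\beta)<-c$.

Next take $t=\alpha$ and let $s\uparrow\alpha$. Again $I$ is nonempty, and now $\min J\to-\delta_\alpha<0$. So $I$ eventually lies to the right of $J$, which gives $(g(\alpha)-g(s))/(\alpha-s)>-c$. These two slope inequalities contradict the convexity of $g$. ∎

**Theorem 5.3.** Suppose that $C$ has empty interior relative to $\overline C$. Then every $f$-pseudomonotone mapping satisfying (U) has a monotone selection.

*Proof.* We show that the mapping $T_1$ of Lemma 2.2 is monotone. Otherwise there are $u\in T_1(x)$, $v\in T_1(y)$, $c\in\mathbb R$ and $\delta>0$ with
$$\langle v,y-x\rangle<c-\delta,\qquad\langle u,y-x\rangle>c+\delta.\tag{5.2}$$
Take neighborhoods of $x$ and $y$ on which $T$ is bounded by some $M>0$, with radii below $\delta/(2M)$. By Lemma 2.2, they contain nonempty sets $V_i=C\cap B_i$, with $B_i$ open balls, such that (5.2) holds for all $u\in T_1(V_1)$ and $v\in T_1(V_2)$. Therefore
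$$\langle v,b-a\rangle<c<\langle u,b-a\rangle$$
whenever $a\in V_1$, $b\in V_2$, $u\in T_1(a)$ and $v\in T_1(b)$.

It follows that $f(a)-f(b)-c$ has no zero on the convex set $V_1\times V_2$, and so has constant sign there. Hence $f$ is bounded above on one of the sets $V_i$. Lower semi-continuity gives $\overline C\cap B_i\subset C$, a contradiction. ∎

**Corollary 5.1.** If $\operatorname{int}\overline C\ne\emptyset$, the following are equivalent:

(i) $\operatorname{int}C=\emptyset$;

(ii) every $f$-pseudomonotone mapping satisfying (U) has a monotone selection;

(iii) every continuous $f$-pseudomonotone $T:C\to H$ is monotone.

*Proof.* Every nonempty relatively open subset of $\overline C$ contains a ball, so (i) implies (ii) by Theorem 5.3. Clearly (ii) implies (iii). If (i) fails, then $f$ is locally Lipschitz on $\operatorname{int}C$, and Theorem 3.1 contradicts (iii). ∎

**Remark 5.1.** When $\operatorname{int}\overline C=\emptyset$, the answers for $C^1$ and continuous mappings can differ. On $X=\{x\in\ell^2:|x_n|\le n^{-3}\}$, the function $\sum n|x_n|$ is continuous but nowhere locally Lipschitz. So there are continuous non-monotone examples but no $C^1$ ones. For continuous mappings on general domains, Theorems 3.3 and 5.2 give a sufficient and a necessary condition for examples to exist. We do not claim that these conditions coincide.

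We now turn to the continuity assumption of [4].

**Lemma 5.1.** Let $X=H$, let $f$ be finite, and let $T$ be $f$-pseudomonotone and satisfy (W). If $(x,y)$ is free, $T(x)=\{w\}$ and $T(y)=\{v\}$, then $\langle v-w,y-x\rangle\ge0$.

*Proof.* Otherwise choose $c$ with $\langle v,y-x\rangle<c<\langle w,y-x\rangle$, and take $u_n$ as in Definition 4.1. By Lemma 2.1, any $w_n\in T(x+u_n)$ and $v_n\in T(y+u_n)$ converge weakly to $w$ and $v$. The difference of the two arguments remains $y-x$. So (2.1) holds at $(x+u_n,y+u_n)$ for large $n$, a contradiction. ∎

**Theorem 5.4.** Under $(B_1)$–$(B_2)$, the following are equivalent:

(i) $j$ is not a quadratic form plus a Lipschitz function;

(ii) every $f$-pseudomonotone mapping satisfying (W) is single-valued on a residual set and has a monotone selection;

(iii) every weakly continuous $f$-pseudomonotone $T:H\to H$ is monotone.

*Proof.* Clearly (ii) implies (iii). Since $\Omega$ is bounded, a Lipschitz integrand defines a Lipschitz functional. Thus Theorem 3.2 shows that (iii) implies (i).

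Assume (i), and let $T$ be as in (ii). The functions $\sigma_h(x)=\max_{w\in T(x)}\langle w,h\rangle$ are upper semi-continuous. Let $D$ be the set of points at which $f$ is Gâteaux differentiable and all $\sigma_h$ are norm continuous. By local boundedness, it suffices to require continuity for a countable dense set of $h$. Semi-continuous functions on $H$ are continuous on residual sets, and $f$ is Gâteaux differentiable on a residual set by Mazur's theorem [10]. Hence $D$ is residual.

*Step 1. If $x\in D$ and $w,w'\in T(x)$ are distinct, then $w+\nabla f(x)\in\mathbb R(w-w')$.*

Otherwise $w+\nabla f(x)$ and $w'+\nabla f(x)$ are linearly independent, so some $h$ satisfies
$$\langle w',h\rangle<-\langle\nabla f(x),h\rangle<\langle w,h\rangle.$$
By continuity of $\sigma_{-h}$ at $x$, there are $v_s\in T(x+sh)$ with $\limsup_{s\downarrow0}\langle v_s,h\rangle\le\langle w',h\rangle$. For small $s>0$ we obtain
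$$\langle v_s,sh\rangle<f(x)-f(x+sh)<\langle w,sh\rangle,$$
which is the excluded relation (2.1).

*Step 2. $T$ is single-valued on $D$.*

Suppose that $x\in D$ and that $T(x)$ has more than one point. Put $g=\nabla f(x)$. By Step 1, the line through any two points of $T(x)$ contains $-g$. Hence $T(x)\subset-g+\mathbb Rd$ for a unit vector $d$.

Continuity of $\sigma_d+\sigma_{-d}$ at $x$ gives $r,\delta>0$ such that $\operatorname{diam}T(x')>\delta$ for all $x'\in B(x,2r)$. Let $L$ be a Lipschitz constant of $f$ on this ball. Apply Theorem 4.2 with $\rho(\omega)=|g(\omega)|+2L|d(\omega)|$ to obtain $h$ and $u_n$.

Choose $x_n\in D\cap B(x,2r)$ with $\|x_n-x-u_n\|\to0$, and choose $w_n,w_n'\in T(x_n)$ with $\|w_n-w_n'\|>\delta$. Then $x_n\rightharpoonup x$, so $w_n$ and $w_n'$ are bounded. Step 1 gives
$$\nabla f(x_n)=-w_n+\kappa_n(w_n-w_n')$$
with bounded scalars $\kappa_n$. Along a subsequence, $\kappa_n$ converges and $w_n,w_n'$ converge weakly to points of $T(x)$. Thus $\nabla f(x_n)\rightharpoonup g+\tau d$ for some $\tau\in\mathbb R$. Both $g$ and this limit have norm at most $L$, so $|\tau|\le2L$.

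Since $f$ is Lipschitz on bounded sets, the subgradient inequality yields
$$\lim_n\Delta_hf(x+u_n)=\lim_n\Delta_hf(x_n)\ge\langle g+\tau d,h\rangle\ge-\int_\Omega\rho|h|.$$
This contradicts the choice of $h$ and $u_n$.

*Step 3. Construction of the selection.*

By Theorem 4.1 and Lemma 5.1, $T$ is monotone on all pairs $x,y\in D$ with $y-x\in G$. These pairs are dense in $H\times H$, and $T|_D$ is norm-to-weak continuous. Hence $T|_D$ is monotone.

For each $x\in H$, choose $x_n\in D$ with $x_n\to x$, and let $t(x)\in T(x)$ be a weak subsequential limit of $T(x_n)$. Passing to the limit in the monotonicity inequality shows that $t$ is monotone. ∎

Under (i), Proposition 2.1 therefore replaces $T$ by a monotone mapping contained in it, without changing the solutions of (1.1).

**Corollary 5.2.** Let $\Omega$ be as in $(B_1)$, let $1\le p<\infty$, and let $X=H$. Take $f(u)=\int_\Omega|u|^p$ on $H=L^2(\Omega)$, or $f(u)=\int_\Omega|\nabla u|^p$ on $H=H^1_0(\Omega)$. There is an $f$-pseudomonotone mapping satisfying (W) and having no monotone selection if and only if $p\in\{1,2\}$.

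*Proof.* For $p\le2$, apply Theorem 5.4. For $p>2$, the domain of $f$ is a proper dense subspace, so Theorem 5.3 applies. ∎

The last result shows that the phenomenon is not confined to integral functionals.

**Theorem 5.5.** Let $X=H$ be separable and infinite-dimensional. Let $\mathcal F$ be the completely metrizable space of convex functions on $H$ that are bounded on bounded sets, with the topology of uniform convergence on bounded sets. For all $f$ in a residual subset of $\mathcal F$, every weakly continuous $f$-pseudomonotone $T:H\to H$ is monotone.

*Proof.* For $x\ne y$ and $k\in\mathbb N$, let $O(x,y,k)$ consist of those $f$ for which some $u_n\rightharpoonup0$ satisfies
$$\liminf_n\,[f(y+u_n)-f(x+u_n)]>k.$$
This set is open because weakly null sequences are bounded.

To prove density, fix $f\in\mathcal F$ and $R>0$. Put $w=(k+1)(y-x)/\|y-x\|^2$, take an orthonormal sequence $\{e_n\}$ orthogonal to $x$ and $y$, and define
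$$g(z)=\max\Big\{f(z),\ \langle w,z\rangle+L\big(\sup_n\langle z,e_n\rangle-2R\big)\Big\}.$$
For large $L$, we have $g=f$ on $B(0,R)$, while the second entry is the larger one at all points $x+3Re_n$ and $y+3Re_n$. Hence $g(y+3Re_n)-g(x+3Re_n)=k+1$, so $g\in O(x,y,k)$.

Intersect these sets over all $k$ and all ordered pairs of distinct points of a countable dense subset of $H$. For $f$ in the intersection, all these pairs are free. By Lemma 5.1, $T$ is monotone on the dense subset, and by continuity it is monotone on $H$. ∎
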